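# THE COST OF UPDATING THE LAGRANGE MULTIPLIER SEQUENTIALLY IN SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many splitting methods for convex programs with $m$ linearly coupled blocks follow a Gauss-Seidel sweep by a correction step. We consider the sweep that updates the Lagrange multiplier after every block, with relative step size $\tau\in[-1,1]$, and ask how efficient its best correction can be. The correction may be any deterministic rule, with unlimited memory and an adaptive scalar penalty. For normalized problems of unrestricted dimension and accuracy $\epsilon\le\min\{1/m,1/300\}$, we prove that the optimal worst-case number of sweeps has order
$$\frac1\epsilon\Big(1+\frac{m|\tau|}{\ln(1/\epsilon)}\Big).$$
The lower bound holds for allocation problems with zero costs and polyhedral sets. The upper bound is attained by an explicit correction, which may reset the reference vectors and the residual of the sweep. At accuracy $1/m$, for large $m$, the fully sequential scheme discussed by Dai, Han, Yuan and Zhang thus needs order $m^2/\ln m$ sweeps under every deterministic correction, whereas order $m$ sweeps suffice for their simplified predictor.

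## 1. Introduction

We consider the separable convex minimization model
$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$
where $\theta_i:\mathcal R^{n_i}\to\mathcal R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathcal R^{l\times n_i}$ has full column rank. When every $A_i$ is the identity, (1.1) is an *allocation problem*.

A Gauss-Seidel decomposition of the augmented Lagrangian method treats the blocks in turn, and it may update the multiplier after each of them. Given reference vectors $v_1,\dots,v_m$, a multiplier $\lambda_0$ and a residual $r_0$, all in $\mathcal R^l$, and a penalty $\beta>0$, a *sweep with step size $\tau$* computes, for $i=1,\dots,m$,
$$\begin{cases}
\tilde x_i=\arg\min\big\{\theta_i(x_i)-\lambda_{i-1}^TA_ix_i+\frac\beta2\|r_{i-1}+A_ix_i-v_i\|^2\ \big|\ x_i\in\mathcal X_i\big\},\\
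r_i=r_{i-1}+A_i\tilde x_i-v_i,\\
\lambda_i=\lambda_{i-1}-\tau\beta r_i .
\end{cases}\tag{1.2}$$
The customary input is $v_i=A_ix_i^k$, $\lambda_0=\lambda^k$ and $r_0=\sum_iv_i-b$. Then $\tau=0$ gives the primal steps of the directly extended alternating direction method of multipliers (ADMM). The choice $\tau=1$ gives the fully sequential scheme [4, (1.10)], which extends the Peaceman-Rachford method. Both iterations can diverge when $m\ge3$; see [3, 7], and [15] for a recent counterexample for ADMM.

Dai, Han, Yuan and Zhang [4] proposed to regard the sequential scheme as a predictor and to correct its output. Before doing so, they simplified its multiplier updates, and explained the change as a proximal regularization that saves storage and multiplications. With the penalty matrix $\beta I$ and their parameter $\mu$, the simplified predictor is (1.2) with $\tau=0$, $r_0=0$, penalty $\mu\beta$ and $\lambda_0=\lambda^k-\beta(\sum_iA_ix_i^k-b)$. Their convergence theorems concern this predictor. Yet the unsimplified scheme performed well in their experiments on allocation problems. Could a better correction make the simplification unnecessary, or even profit from the additional multiplier steps?

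To answer this for all corrections at once, we let a *method* be any deterministic procedure of the following kind. It knows $m$, $\tau$, the $A_i$, $b$ and the required accuracy. It learns about $\theta_i$ and $\mathcal X_i$ only from the points $\tilde x_i$ and values $\theta_i(\tilde x_i)$ returned by sweeps. It chooses the entire input $(v,\lambda_0,r_0,\beta)$ of each sweep, and its final output, as arbitrary functions of the history. This covers back substitution, adaptive step sizes, averaging, extrapolation and adaptive scalar penalties.

Let $\mathcal P_m$ be the class of problems (1.1), in any dimensions, whose Lagrangian has a saddle point $(\mathbf x^*,\lambda^*)$ with
$$\frac1m\sum_{i=1}^m\|A_ix_i^*-b/m\|^2\le1,\qquad\|\lambda^*\|\le1.\tag{1.3}$$
Any problem with a saddle point enters this class after its objective and constraint are scaled. A point $\mathbf x\in\mathcal X_1\times\dots\times\mathcal X_m$ is an *$\epsilon$-solution* if
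$$\frac1m\Big|\sum_i\theta_i(x_i)-\sum_i\theta_i(x_i^*)\Big|\le\epsilon,\qquad\frac1m\Big\|\sum_iA_ix_i-b\Big\|\le\epsilon .$$
Let $\mathcal K(m,\tau,\epsilon)$ be the least number of sweeps within which some method finds an $\epsilon$-solution of every problem in $\mathcal P_m$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $m\ge2$, $|\tau|\le1$ and $0<\epsilon\le1/300$,*
$$\frac c\epsilon\Big(1+\frac{m|\tau|}{\ln(m/\epsilon)}\Big)\le\mathcal K(m,\tau,\epsilon)\le\frac C\epsilon\Big(1+\frac{m|\tau|}{\ln(1/\epsilon)}\Big).\tag{1.4}$$
*If also $\epsilon\le1/m$, the two bounds have the same order.*

In particular, the sweep underlying the simplified predictor has complexity of order $1/\epsilon$, uniformly in $m$, and no $\tau\in[-1,1]$ improves this order. For $\epsilon\le1/m$, the intermediate updates cost only a constant factor exactly when $m|\tau|=O(\ln(1/\epsilon))$. The fully sequential sweep loses a factor of order $1+m/\ln(1/\epsilon)$, which no deterministic correction recovers.

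The closest earlier lower bound is that of Woodworth and Srebro [13]. They showed that deterministic minimization of an average of $m$ Lipschitz convex functions needs order $m/\epsilon$ proximal evaluations, which is the work of order $1/\epsilon$ sweeps. Parallel schemes, such as the exchange form of ADMM [1], need only order $1/\epsilon$ passes over the blocks. Hence the second term in (1.4) cannot follow from a bound for freely chosen proximal evaluations. The counterexamples in [3, 7, 15] concern particular iterations. So do the lower bounds of Xiao, Xiao and Sun [14] for coordinate descent with back substitution or symmetric sweeps. We know of no earlier bound that separates two such sweeps under arbitrary corrections.

On the positive side, corrections of the ADMM sweep are constructed in [8, 10], while the methods in [2, 11] change the sweep itself. The ergodic estimate for back substitution [9] uses a norm built from partial sums of the blocks. On allocation problems in $\mathcal P_m$ it yields $O(\sqrt m/\epsilon)$ sweeps with the best penalty. The upper bound in (1.4) removes the factor $\sqrt m$.

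Our lower bound uses the resisting oracle of Nemirovsky and Yudin [12]. From [13] we take the idea of a chain whose links are assigned, after the fact, to blocks that have not been examined. Here, however, every sweep examines every block. The new point is that the multiplier updates can amplify a tiny unexpected response of one block until the remaining subproblems of that sweep miss the next link.

Section 2 puts the sweep in triangular form. Section 3 constructs the hard problem, and Section 4 proves the lower bound. Section 5 presents the correction that gives the upper bound. Section 6 contains concluding remarks.

## 2. Preliminaries

We write $\Pi_C$ for the projection onto a closed convex set $C$. A point $y\in C$ equals $\Pi_C(w)$ if and only if $(w-y)^T(x-y)\le0$ for all $x\in C$. Matrices of order $m$ act blockwise on $(\mathcal R^l)^m$. Put $p_k=1+\tau k$, and let $P$ be the lower triangular matrix with $P_{ij}=p_{i-j}$ for $i\ge j$.

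**Lemma 2.1.** *For a sweep (1.2), define*
$$y_i=A_i\tilde x_i,\qquad g_i=\lambda_{i-1}-\beta r_i,\qquad z_i=\lambda_0/\beta-p_{i-1}r_0+(Pv)_i .$$
*Then $g=\beta(z-Py)$, and*
$$\tilde x_i=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)+\frac\beta2\|A_ix_i-w_i\|^2\Big\},\qquad w_i=z_i-\sum_{j<i}p_{i-j}y_j.\tag{2.1}$$
*Moreover,*
$$\theta_i(x_i)\ge\theta_i(\tilde x_i)+g_i^T(A_ix_i-y_i),\qquad\forall x_i\in\mathcal X_i.\tag{2.2}$$

*Proof.* We have $r_i=r_0+\sum_{j\le i}(y_j-v_j)$ and $\lambda_{i-1}=\lambda_0-\tau\beta\sum_{j=1}^{i-1}r_j$. Substitution gives $g=\beta(z-Py)$, that is, $g_i=\beta(w_i-y_i)$. Thus $w_i=\lambda_{i-1}/\beta-r_{i-1}+v_i$, and completing the square in (1.2) gives (2.1). Its optimality condition is (2.2). □

The output of a sweep therefore depends only on $(z,\beta)$. Every $z$ can be submitted, by taking $\lambda_0=r_0=0$ and $v=P^{-1}z$. Adding two instances of (2.2) shows that any two outputs of the same block satisfy
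$$(g_i-g_i')^T(y_i-y_i')\ge0.\tag{2.3}$$

*Remark 2.1.* Allowing arbitrary $v$ and $r_0$ strengthens the lower bound, and the upper bound uses this freedom. For allocation problems with $\tau\ne1$, the customary inputs already produce every $z$. Indeed, $r_0=\sum_jv_j-b$ gives
$$z_{i+1}-z_i=(1-\tau)v_{i+1}-\tau\sum_{j>i+1}v_j+\tau b .$$
These equations can be solved backwards for $v_m,\dots,v_2$, and $\lambda_0$ then fixes $z_1$.

## 3. A hard allocation problem for (1.2)

Fix $m\ge2$, $|\tau|\le1$ and a method that performs $K\ge1$ sweeps. We take $A_i=I$ and $\theta_i=0$. By (2.1), the *call* of block $i$ returns $y_i=\Pi_{\mathcal X_i}(w_i)$, whatever the penalty. We construct the sets $\mathcal X_i$ while the method runs.

Set
$$\delta=\frac1{48K},\qquad\kappa=\frac{\delta^2}{16m^2},\qquad L=\big\lceil\log_2(2^{21}m^7K^2)\big\rceil,$$
so that $2^L\kappa\ge32m^5$. Further, set
$$q=\Big\lceil\frac3{|\tau|}\Big\rceil,\qquad T=\Big\lfloor\frac m{6(L+1)q}\Big\rfloor,\qquad N=\Big\lfloor\frac{2K}{2T+1}\Big\rfloor+1.\tag{3.1}$$
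If $\tau=0$, we put $T=0$ and do not use $q$. Projections commute with dilations, so we may choose the unit of length. Until Theorem 4.4 we multiply all lengths by $2\sqrt{N+1}$.

**Fresh vectors.** Choose a unit vector $u_0$ and put $b=(m/12)u_0$. A *fresh* vector is a unit vector orthogonal to $u_0$, to all earlier fresh vectors, and to all $z_i$ submitted so far, including those of the current sweep. Once the method has stopped, it must also be orthogonal to the $m$ output blocks.

All answers will lie in the span of $u_0$ and the fresh vectors already chosen. By (2.1), a fresh vector is therefore orthogonal to every $w_i$ formed before its choice. We use at most $mK+4K+1$ fresh vectors, so the dimension $l=6mK$ suffices.

**Passes and levels.** Let $I_t=\{1,\dots,\lfloor m/2\rfloor\}$ for odd $t$, and let $I_t$ be the complementary set for even $t$. Then $|I_t|\ge m/3$. The $K$ sweeps consist of *passes* $t=1,\dots,2K$, where pass $t$ calls the blocks of $I_t$.

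The construction has *levels* $j=1,\dots,N+1$, and level $j$ involves only the blocks of $I_j$. When level $j$ is *opened*, each $i\in I_j$ receives a set and a hidden vector,
$$C_{ij}=\{0\},\qquad h_{ij}=u_{j-1},$$
and is declared *alive* at that level. It may later be *retired*. To *release* level $j$, we choose a fresh vector $u_j$ and, for every block still alive, put
$$C_{ij}\leftarrow\operatorname{conv}\big(C_{ij}\cup\{h_{ij}-s_{ij}u_j\}\big),\qquad s_{ij}=u_{j-1}^Th_{ij}.\tag{3.2}$$
We then open level $j+1$.

Level 1 is opened at the start. Put $t_j=j(2T+1)$. Level $j<N$ is released just before pass $t_j$. Since $t_N>2K$, level $N$ is released after the method has given its output. Finally, $C_{i,N+1}$ is enlarged to the segment $[0,u_N]$ for each $i\in I_{N+1}$.

The passes through $I_j$ between the opening and the release of level $j$ are its *guarded passes*. There are at most $T$ of them, and they follow Algorithm 1. No other changes are made to the sets. In every pass, the answer of block $i$ is
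$$y_i=\sum_j\Pi_{C_{ij}}(w_i),\tag{3.3}$$
summed over the levels opened so far with $i\in I_j$. It is computed after any change prescribed for that call.

---

**Algorithm 1: A guarded pass of level $j$**

Choose a fresh vector $e$. Initially the pass has no *trigger*. For each $i\in I_j$ in increasing order, write $C=C_{ij}$, $h=h_{ij}$ and $w=w_i$, and proceed as follows.

1. If the pass has a trigger $i_0$ and $i<i_0+(L+1)q$, retire block $i$ if it is alive. If in addition $q$ divides $i-i_0$, put $C\leftarrow C+\mathcal Re$, whether or not the block was alive.

2. If Step 1 does not apply and block $i$ is alive, compute
$$y=\Pi_C(w),\qquad h'=\Big(1-\frac1{2m}\Big)h,\qquad\chi=(w-y)^T(h'-y),$$
and apply the appropriate rule.
   - **(a)** If $\chi\le\delta^2$, let $x^+=\Pi_{\operatorname{conv}(C\cup\{h'\})}(w)$, and put $h\leftarrow h'$.
   - **(b)** If $\chi\ge32m^3$, choose a fresh vector $f$, let $x^+=h+mf$, and put $h\leftarrow h'$.
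   - **(c)** If $\delta^2<\chi<32m^3$ and there is no trigger, let $x^+=y+\kappa(h'-y+e)$. Make $i$ the trigger and retire it.
   - **(d)** If $\delta^2<\chi<32m^3$ and there is a trigger, put $h\leftarrow h'-\chi e/(e^Tw)$.

   Under rules (a), (b) and (c), put $C\leftarrow\operatorname{conv}(C\cup\{x^+\})$.

3. Return the answer (3.3).

---

*Remark 3.1.* If $\chi>0$, the answer $y$ would prove that $h'$ does not belong to the final set. Rules (a) and (b) avoid this for very weak and very strong queries. Rule (c) gives up one block and emits a small vector that the method could not anticipate. Step 1 amplifies it. Afterwards, a negligible tilt of the hidden vector suffices in rule (d).

The next lemma shows that rule (d) is well defined. It is the only place where the size of $\tau$ matters.

**Lemma 3.1.** *Whenever rule (d) is reached, $|e^Tw|\ge32m^5$. Moreover, while block $i$ is alive at an unreleased level $j$, the set $C_{ij}$ lies in the ball of radius $2m$ about the origin, and*
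$$h_{ij}=s\,u_{j-1}+\sum_ec_ee,\qquad\tfrac12\le s\le1,\quad|c_e|\le m^{-2},\tag{3.4}$$
*where $e$ runs over the vectors chosen for the guarded passes of level $j$. In particular, $\|h_{ij}\|^2\le2$.*

*Proof.* We use induction over the calls. The first assertion preserves the others. Indeed, $s\ge(1-\frac1{2m})^T\ge\frac12$ because $T\le m$. A new coefficient in rule (d) has modulus at most $m^{-2}$, and the old coefficients shrink. Finally, $\|h+mf\|^2\le2+m^2\le4m^2$. It remains to prove the first assertion.

Consider the trigger $i_0$. No earlier answer has a component along $e$, so $e^Tw=0$. Put $g=w-y$ and $d=h'-y+e$. Then $g^Td=\chi$ and $\|d\|\le4m$, so
$$\|w-x^+\|^2=\|g\|^2-2\kappa\chi+\kappa^2\|d\|^2\le\|g\|^2-\kappa\chi .$$
Write the new projection as $y^+=(1-t)x+tx^+$, with $x$ in the old set $C$ and $t\in[0,1]$. Since $g^T(x-y)\le0$,
$$\|w-y^+\|^2\ge\|g\|^2-2g^T(y^+-y)\ge\|g\|^2-2t\kappa\chi .$$
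Hence $t\ge1/2$, and $a:=e^Ty^+=t\kappa\ge\kappa/2$.

For the current sweep, put $\eta_i=e^Ty_i$, $\omega_i=e^Tw_i$ and $\sigma_i=\eta_1+\dots+\eta_i$. Since $e$ is orthogonal to all $z_i$, (2.1) gives
$$\omega_{i+1}=\omega_i-\eta_i-\tau\sigma_i.\tag{3.5}$$
Let $i_k=i_0+kq$. If rule (d) is reached, the blocks $i_1,\dots,i_L$ have been treated by Step 1. Their sets were orthogonal to $e$ before $\mathcal Re$ was added, so $\eta_{i_k}=\omega_{i_k}$ for $1\le k\le L$. Also $\omega_{i_0}=0$ and $\eta_{i_0}=a$. All other $\eta_i$ vanish, because the sets of the other blocks are orthogonal to $e$.

By (3.5), $\omega_{i_1}=-(1+q\tau)a$, and thus $\sigma_{i_1}=-q\tau a$. For $1\le k<L$ we obtain
$$\omega_{i_{k+1}}=-q\tau\sigma_{i_k},\qquad\sigma_{i_{k+1}}=(1-q\tau)\sigma_{i_k}.$$
As $q|\tau|\ge3$, it follows that $|\sigma_{i_L}|\ge2^La$. Rule (d) is reached only for $i\ge i_L+q$, and then
$$|\omega_i|=(i-i_L)|\tau||\sigma_{i_L}|\ge3\cdot2^La\ge2^L\kappa\ge32m^5.\qquad\square$$

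## 4. The lower bound

Using the final sets, define
$$\mathcal X_i=\sum_{j\le N+1:\ i\in I_j}C_{ij}.$$
Each $C_{ij}$ is a polytope plus a subspace, so $\mathcal X_i$ is a polyhedron. For $j\le N$, let $V_j$ be spanned by $u_{j-1}$, $u_j$ and the vectors $e,f$ chosen at level $j$. Let $V_{N+1}=\mathcal Ru_N$. Then $C_{ij}\subseteq V_j$, and the spaces $V_j$ with indices of equal parity are mutually orthogonal.

We first check that the answers given during the construction are correct.

**Lemma 4.1.** *Every answer (3.3) equals $\Pi_{\mathcal X_i}(w_i)$.*

*Proof.* Fix $i\in I_j$. For a call of block $i$ at a point $w$, let $y^{(j)}$ be the level-$j$ term of its answer, with $y^{(j)}=0$ if the level had not been opened. Say that $x$ is *admissible* if
$$(w-y^{(j)})^T(x-y^{(j)})\le0\tag{4.1}$$
for all calls of this block so far. The admissible points form a convex set. It is invariant under adding multiples of any fresh vector chosen since the last call.

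We claim that all points of $C_{ij}$ remain admissible, and that $h_{ij}$ remains admissible until retirement or release. This holds at the opening, since $u_{j-1}$ is orthogonal to all earlier $w$.

Recall that $0\in C$. Every point subsequently added to $C$, and every new hidden vector, is a convex combination of admissible points plus a multiple of a vector chosen since the last call. It therefore satisfies (4.1) for the earlier calls. For the current call, the enlarged set satisfies (4.1) by the projection property. We need only check the new hidden vector against the current call.

Under rule (a), the new projection is $x^+$, and $(w-x^+)^T(h'-x^+)\le0$ by its definition.

Under rule (d), the projection is $y$, which is orthogonal to $e$. The left side of (4.1) at the new hidden vector is $\chi-\chi=0$.

Under rule (b), put $g=w-y$. Since $0\in C$, we have $g^Ty\ge0$, and hence $g^Th\ge g^Th'\ge\chi$. Thus $g^T(h-h')\ge\chi/(2m)\ge16m^2$. Every $x\in C\cup\{h'\}$ satisfies $g^Tx\le g^Th'$. Using $g^Tf=0$ and the norm bounds of Lemma 3.1, we get
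$$(w-x^+)^T(x-x^+)=g^T(x-h)+(y-x^+)^T(x-x^+)\le-16m^2+(4m)^2=0.$$
So the new projection is $x^+$, and $h'$ is admissible. This proves the claim.

Now let $x=\sum_jx^{(j)}\in\mathcal X_i$ with $x^{(j)}\in C_{ij}$. The answer $y_i=\sum_jy^{(j)}$ belongs to $\mathcal X_i$, because the sets only grow. By orthogonality,
$$(w_i-y_i)^T(x-y_i)=\sum_j(w_i-y^{(j)})^T(x^{(j)}-y^{(j)})\le0.\qquad\square$$

Since the method is deterministic, its run on the final problem reproduces the run used in the construction. Next we show that this problem has a solution of moderate size.

**Lemma 4.2.** *There are $x_i^*\in\mathcal X_i$ with $\sum_ix_i^*=b$ and $\|x_i^*-b/m\|\le2\sqrt{N+1}$ for all $i$.*

*Proof.* For $j\le N$, let $S_j$ be the set of blocks alive at the release of level $j$. A guarded pass retires at most $(L+1)q$ blocks, so
$$|S_j|\ge m/3-T(L+1)q\ge m/6 .$$
For $i\in S_j$, put
$$x_{ij}^*=\frac m{12s_{ij}|S_j|}(h_{ij}-s_{ij}u_j).$$
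The scalar factor is at most 1. Thus $x_{ij}^*\in C_{ij}$ and $\|x_{ij}^*\|^2\le3$. By (3.4),
$$\sum_{i\in S_j}x_{ij}^*=\frac m{12}(u_{j-1}-u_j)+\sum_e\gamma_ee,\qquad|\gamma_e|\le\frac1m .$$
If $\gamma_e\ne0$, rule (d) was used in the corresponding pass. Some retired block then received the line $\mathcal Re$, and we assign $-\gamma_ee$ to one such block. For each retired block, let $x_{ij}^*$ be the sum of the vectors assigned to it. This point lies in $C_{ij}$ and has norm at most $\sqrt T/m\le1$. Level $j$ now contributes exactly $(m/12)(u_{j-1}-u_j)$.

For $i\in I_{N+1}$, take $x_{i,N+1}^*=mu_N/(12|I_{N+1}|)$. The points $x_i^*=\sum_jx_{ij}^*$ sum to $(m/12)u_0=b$. By orthogonality,
$$\|x_i^*-b/m\|\le\sqrt{3(N+1)}+\tfrac1{12}\le2\sqrt{N+1}.\qquad\square$$

**Lemma 4.3.** *The output $\hat{\mathbf x}$ of the method satisfies*
$$\operatorname{err}(\hat{\mathbf x}):=\frac1m\Big(\sum_i\operatorname{dist}(\hat x_i,\mathcal X_i)+\Big\|\sum_i\hat x_i-b\Big\|\Big)\ge\frac1{24\sqrt{2(N+1)}} .$$

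*Proof.* Let
$$\xi=\sum_{j=0}^Nu_j-\frac1m\sum_ff,$$
where $f$ runs over all vectors chosen in rule (b). Each level has at most $Tm\le m^2$ of them. Hence $\|\xi\|^2\le2(N+1)$ and $\|\Pi_{V_j}\xi\|\le2$.

For $j\le N$, we follow the supremum of $\xi^Tx$ over $C_{ij}$, which is initially zero. By (3.4),
$$\xi^Te=0,\qquad\xi^T(h+mf)=s-1\le0,\qquad\xi^T(h-su_j)=0.$$
Thus Step 1, rule (b) and the release do not increase it.

Under rules (a) and (c), we have $\|x^+-y\|\le\delta$. For (c), this follows from $4m\kappa\le\delta$. For (a), the inequality $(w-x^+)^T(y-x^+)\le0$ gives
$$\|x^+-y\|^2\le(w-y)^T(x^+-y)\le\max\{\chi,0\}\le\delta^2 .$$
Each of these two rules therefore increases the supremum by at most $2\delta$. A block is subject to at most one rule per sweep, so its suprema over all levels $j\le N$ sum to at most $2\delta K=1/24$.

Consequently, $\xi^Tx\le1/24$ on $\mathcal X_i$ for $i\in I_N$, and $(\xi-u_N)^Tx\le1/24$ on $\mathcal X_i$ for $i\in I_{N+1}$. The output blocks are orthogonal to $u_N$, and $\|\xi-u_N\|\le\|\xi\|$. In both cases,
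$$\xi^T\hat x_i\le\tfrac1{24}+\|\xi\|\operatorname{dist}(\hat x_i,\mathcal X_i).$$
Summing over $i$ gives $m/12=\xi^Tb\le m/24+m\|\xi\|\operatorname{err}(\hat{\mathbf x})$, which proves the assertion. □

**Theorem 4.4.** *Let $m\ge2$, $|\tau|\le1$ and $K\ge1$, and let $N$ be given by (3.1). For every deterministic method using at most $K$ sweeps, there is an allocation problem in $\mathcal P_m$, with zero costs and polyhedral sets in $\mathcal R^{6mK}$, on which*
$$\operatorname{err}(\hat{\mathbf x})\ge\frac1{68(N+1)}.\tag{4.2}$$
*Consequently, the lower bound in (1.4) holds for $0<\epsilon\le1/300$.*

*Proof.* By adding idle sweeps, we may assume that exactly $K$ are performed. Divide all lengths in the construction by $2\sqrt{N+1}$. By Lemma 4.2, $(\mathbf x^*,0)$ is then a saddle point satisfying (1.3). Lemmas 4.1 and 4.3 give (4.2), since $48\sqrt2<68$.

If the method always returns an $\epsilon$-solution, then
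$$\frac1{68\epsilon}\le N+1\le\frac{2K}{2T+1}+2 .$$
Using $\epsilon\le1/300$, and $q\le4/|\tau|$ when $\tau\ne0$, we obtain
$$K\ge\frac{2T+1}{272\epsilon}\ge\frac1{272\epsilon}\max\Big\{1,\frac{m|\tau|}{24(L+1)}\Big\}.$$
This excludes $K=1$, and hence also methods that use no sweep. If $K\le m/\epsilon$, then $L+1\le23+9\log_2(m/\epsilon)\le12\log_2(m/\epsilon)$, and the lower bound in (1.4) follows. If $K>m/\epsilon$, it is immediate. □

*Remark 4.1.* The proof is unchanged if the method may choose a different step size for each sweep, provided that every choice has modulus at least $|\tau|$. Lemma 3.1 concerns a single sweep and needs only that $q$ times this modulus is at least 3.

## 5. A correction attaining the bound

The construction suggests that one sweep can treat only about $\ln(1/\epsilon)/|\tau|$ blocks usefully. We now show that this many can indeed be treated. The matrices $A_i$ are again general.

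For $0<\epsilon<1$, put
$$\alpha=\max\Big\{4|\tau|,\frac1m\Big\},\qquad\beta=\frac\alpha{1+\alpha},\qquad\nu=\Big\lceil\frac{1+\frac14\ln(1/\epsilon)}\alpha\Big\rceil .$$
Divide the blocks into $G=\lceil m/\nu\rceil$ consecutive groups of size at most $\nu$. If the group of block $i$ ends at block $j$, give it the weight $a_i=(1+\alpha)^{j-i}$. With $R=\max_ia_i$, we have
$$G\le2m\alpha,\qquad R^4\le\exp(4\alpha(\nu-1))\le55/\epsilon.\tag{5.1}$$
Let $\hat P$ be obtained from $P$ by setting to zero the entries that link different groups.

**Lemma 5.1.** *For any $\hat v,\hat\lambda\in(\mathcal R^l)^m$, $G$ sweeps suffice to obtain outputs $(\mathbf x,y,g)$ with*
$$g-\hat\lambda=-\beta\hat P(y-\hat v).\tag{5.2}$$

*Proof.* In sweep $s$, keep $z$ unchanged on the first $s-1$ groups. By (2.1), their outputs are unchanged and hence known. For $i$ in group $s$, submit
$$z_i=\hat\lambda_i/\beta+(\hat P\hat v)_i+((P-\hat P)y)_i .$$
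The last term involves only the earlier groups. Choose the remaining $z_i$ arbitrarily. After $G$ sweeps, the identity $g=\beta(z-Py)$ becomes (5.2). □

We call this procedure a *round at $(\hat v,\hat\lambda)$*, and associate with it
$$\pi_i=a_i(g_i-\hat\lambda_i),\qquad d_i=a_i(y_i-\hat v_i),\qquad Q=-\frac1m\sum_i\pi_i^Td_i.\tag{5.3}$$
The weights are chosen so that the following estimates have absolute constants.

**Lemma 5.2.** *Every round satisfies*
$$\frac1m\sum_i\|\pi_i\|^2\le2Q,\qquad\Big\|\frac1m\sum_ia_i^sd_i\Big\|^2\le17Q\max_ia_i^{2s}\quad(s=-1,0,1).$$

*Proof.* Let $S$ be the shift within the groups: $(S\pi)_i=\pi_{i-1}$, except that $(S\pi)_i=0$ at the first block of a group. Then
$$\hat P=\sum_{k\ge0}(1+\tau k)S^k=(I-(1-\tau)S)(I-S)^{-2}.$$
Conjugation by $\operatorname{diag}(a_i)$ turns $S$ into $Z=S/(1+\alpha)$. Put $B=Z(I-(1-\tau)Z)^{-1}$. Since $(I-Z)(I-(1-\tau)Z)^{-1}=I-\tau B$, equation (5.2) gives
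$$-\beta d=(I-Z)(I-\tau B)\pi=\big(I-Z-\tau Z(I-\tau B)\big)\pi .$$
The Neumann series gives $\|B\|\le1/(\alpha+\tau)$, so $\|\tau B\|\le1/3$. Dividing by $\beta$, we obtain
$$-d=\pi+\frac1\alpha(I-S)\pi-W\pi,\qquad\|W\|\le\frac{4|\tau|}{3\alpha}\le\frac12,\tag{5.4}$$
where $W=\tau Z(I-\tau B)/\beta$.

Let $\Lambda$ be the sum of $\|\pi_j\|^2$ over the last blocks of the groups. Since $2\pi^T(I-S)\pi\ge\|\pi\|^2-\|S\pi\|^2=\Lambda$, (5.4) implies
$$2mQ\ge\|\pi\|^2+\Lambda/\alpha .$$
This proves the first estimate.

For the second, put $c_i=a_i^s$ and $\bar c=\max_ic_i$. Within a group, $|c_i-c_{i+1}|\le\alpha\bar c$. Summation by parts in (5.4) yields
$$\Big\|\sum_ic_id_i\Big\|\le\bar c\Big(\frac52\sqrt m\,\|\pi\|+\frac{\sqrt{G\Lambda}}\alpha\Big).$$
By the Cauchy-Schwarz inequality and (5.1), the square of the right side is at most
$$\bar c^2\Big(\frac{25m}4+\frac G\alpha\Big)\Big(\|\pi\|^2+\frac\Lambda\alpha\Big)\le17\bar c^2m^2Q.\qquad\square$$

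For $\mathbf u=(v_1,\dots,v_m,\lambda)$, we use the norm $\|\mathbf u\|_*^2=\frac1m\sum_i\|v_i\|^2+\|\lambda\|^2$, its inner product $\langle\cdot,\cdot\rangle_*$, and the corresponding projection onto
$$\mathcal U=\Big\{\mathbf u\ \Big|\ \sum_iv_i=b,\ \ \frac1m\sum_i\|v_i-b/m\|^2\le1,\ \ \|\lambda\|\le2\Big\}.$$
The squared diameter of $\mathcal U$ is at most 20. For any scalar or vector sequence $\phi_i^k$ attached to block $i$, write
$$\check\phi_i^0=\phi_i^0,\qquad\check\phi_i^k=a_i\phi_i^k-(a_i-1)\phi_i^{k-1}\quad(k\ge1).$$

---

**Algorithm 2: A correction with geometric weights**

1. Set $J=\lceil250/\epsilon\rceil$ and $\mathbf u^1=(b/m,\dots,b/m,0)$. Obtain $(\mathbf x^0,y^0,g^0)$ from a round at $\hat v_i=b/m$, $\hat\lambda_i=0$.

2. For $k=1,\dots,J$, with $\mathbf u^k=(v^k,\lambda^k)$:

   *Prediction.* Obtain $(\mathbf x^k,y^k,g^k)$, and $\pi^k,d^k$ as in (5.3), from a round at
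$$\hat v_i=y_i^{k-1}+\frac{v_i^k-y_i^{k-1}}{a_i},\qquad\hat\lambda_i=g_i^{k-1}+\frac{\lambda^k-g_i^{k-1}}{a_i}.$$

   *Correction.* Put
$$\mathbf u^{k+1}=\Pi_{\mathcal U}\big(\mathbf u^k-\tfrac1{10}\mathbf F^k\big),\qquad\mathbf F^k=\Big(\pi_1^k,\dots,\pi_m^k,\frac1m\sum_id_i^k\Big).$$

3. With $\rho_0=R^2$, $\rho_k=k+R$ for $k\ge1$, and $\Omega=\sum_{k=0}^J\rho_k$, return $\bar x_i=\Omega^{-1}\sum_{k=0}^J\rho_k\check x_i^k$.

---

*Remark 5.1.* The correction direction is of the kind used in the projective splitting of Eckstein and Svaiter [5], which permits triangular couplings with a positive definite symmetric part. The matrix $\hat P$ need not have this property, and the weights restore it. Querying between the last output and an auxiliary iterate is familiar from accelerated proximal point methods [6]. Here it is done on both the primal and the dual side, with weights depending on the block.

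*Remark 5.2.* The output is a convex combination of computed points. Indeed,
$$\sum_{k=0}^J\rho_k\check\phi_i^k=\sum_{k=0}^J\gamma_{ik}\phi_i^k,\tag{5.5}$$
where $\gamma_{i0}=R^2-(a_i-1)(R+1)$, $\gamma_{ik}=\rho_k-(a_i-1)$ for $1\le k<J$, and $\gamma_{iJ}=a_i\rho_J$. These coefficients are positive and sum to $\Omega$.

Fix a saddle point satisfying (1.3). Put $y_i^*=A_ix_i^*$ and $E_i^k=(g_i^k-\lambda^*)^T(y_i^k-y_i^*)$. By (2.2) and the saddle point property,
$$E_i^k\ge\theta_i(x_i^k)-\theta_i(x_i^*)-(\lambda^*)^T(y_i^k-y_i^*)\ge0.\tag{5.6}$$

**Lemma 5.3.** *Let $\|\lambda\|\le2$ and $\mathbf u=(y^*,\lambda)$, and define*
$$\Gamma_k=\frac1m\sum_i\check E_i^k+\frac1m(\lambda^*-\lambda)^T\Big(\sum_i\check y_i^k-b\Big).$$
*Then $\Gamma_0\le100R^2$, and*
$$\Gamma_k\le5\big(\|\mathbf u^k-\mathbf u\|_*^2-\|\mathbf u^{k+1}-\mathbf u\|_*^2\big),\qquad 1\le k\le J.$$

*Proof.* Let $k\ge1$. Expanding the product and using (2.3), we find
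$$(\check g_i^k-\lambda^*)^T(\check y_i^k-y_i^*)=\check E_i^k+a_i(a_i-1)(g_i^k-g_i^{k-1})^T(y_i^k-y_i^{k-1})\ge\check E_i^k .$$
The prediction step gives $\check y_i^k=v_i^k+d_i^k$ and $\check g_i^k=\lambda^k+\pi_i^k$. Let $Q_k$ be the value of $Q$ in round $k$. Since $\sum_iv_i^k=\sum_iy_i^*=b$,
$$\Gamma_k\le\frac1m\sum_i(\check g_i^k-\lambda)^T(\check y_i^k-y_i^*)=\langle\mathbf F^k,\mathbf u^k-\mathbf u\rangle_*-Q_k .$$
As $\mathbf u\in\mathcal U$, nonexpansiveness of the projection gives
$$\langle\mathbf F^k,\mathbf u^k-\mathbf u\rangle_*\le5\big(\|\mathbf u^k-\mathbf u\|_*^2-\|\mathbf u^{k+1}-\mathbf u\|_*^2\big)+\tfrac1{20}\|\mathbf F^k\|_*^2 .$$
Lemma 5.2 gives $\|\mathbf F^k\|_*^2\le19Q_k$, which proves the assertion for $k\ge1$.

In the initial round, $\pi_i=a_ig_i^0$ and $d_i=a_i(y_i^0-b/m)$. By (5.6), (1.3) and Lemma 5.2 with $s=1$,
$$\begin{aligned}
0\le\frac1m\sum_iE_i^0\le\frac1m\sum_ia_i^2E_i^0
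&=\frac1m\sum_i(\pi_i-a_i\lambda^*)^T\big(d_i+a_i(b/m-y_i^*)\big)\\
&\le-Q_0+6R\sqrt{Q_0}+R^2\le10R^2 .
\end{aligned}$$
This chain also forces $\sqrt{Q_0}\le7R$. Lemma 5.2 with $s=-1$ then gives $\|\sum_iy_i^0-b\|\le30mR$. Since $\|\lambda^*-\lambda\|\le3$, we conclude that $\Gamma_0\le10R^2+90R\le100R^2$. □

**Theorem 5.4.** *Let $m\ge2$, $|\tau|\le1$ and $0<\epsilon<1$. For every problem in $\mathcal P_m$, Algorithm 2 returns an $\epsilon$-solution after at most*
$$\frac{252}\epsilon\Big(2+\frac{16m|\tau|}{\ln(1/\epsilon)}\Big)$$
*sweeps. If $|\tau|\le1/(4m)$, each round is a single sweep, and at most $252/\epsilon$ sweeps are used.*

*Proof.* The weights $\rho_1,\dots,\rho_J$ increase, and $\|\mathbf u^k-\mathbf u\|_*^2\le20$. Summation by parts in Lemma 5.3 gives
$$\sum_{k=0}^J\rho_k\Gamma_k\le100R^4+100(J+R).$$
Since $\Omega\ge J(J+R)/2$, (5.1) yields
$$\frac1\Omega\sum_{k=0}^J\rho_k\Gamma_k\le\frac{200R^4}{J^2}+\frac{200}J\le0.176\,\epsilon+0.8\,\epsilon\le\epsilon .$$

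Put $\Delta=\sum_i(\theta_i(\bar x_i)-\theta_i(x_i^*))$ and $\bar r=\sum_iA_i\bar x_i-b$. By (5.5), (5.6) and convexity, $\bar x_i\in\mathcal X_i$ and the left side above is at least $(\Delta-\lambda^T\bar r)/m$. Maximizing over $\|\lambda\|\le2$ gives
$$\Delta+2\|\bar r\|\le m\epsilon .$$
The saddle point property gives $\Delta\ge(\lambda^*)^T\bar r\ge-\|\bar r\|$. Hence $\|\bar r\|\le m\epsilon$ and $|\Delta|\le m\epsilon$.

The algorithm uses $(J+1)G$ sweeps. Here $J+1\le252/\epsilon$, and
$$G\le1+\frac{m\alpha}{1+\frac14\ln(1/\epsilon)}\le2+\frac{16m|\tau|}{\ln(1/\epsilon)} .$$
If $|\tau|\le1/(4m)$, then $\alpha=1/m$ and $\nu\ge m$, so $G=1$. □

Theorems 4.4 and 5.4 together prove Theorem 1.1.

## 6. Concluding remarks

For $\epsilon\le\min\{1/m,1/300\}$ and $|\tau|\le1$, we have determined up to absolute constants the number of sweeps needed by the best deterministic correction of (1.2). The intermediate multiplier updates enter only through their total step $m|\tau|$. The simplification made in [4] therefore has a justification beyond storage and arithmetic: it replaces the fully sequential sweep by one whose best worst-case complexity does not depend on the number of blocks.

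The hard problems have dimension of order $mK$, so the result does not conflict with good behavior of the sequential scheme on particular instances. It does not cover randomized corrections or adaptively chosen penalty matrices. When $m$ grows faster than every power of $1/\epsilon$, the two logarithms in (1.4) have different orders, and we have not closed this gap.
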